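# ABOUT THE MAGNIFICATION LAW AND THE LARGE DEVIATIONS OF THE COMPETITIVE LEARNING VECTOR QUANTIZATION ALGORITHM WITH CONSTANT GAIN

Claude

*Autonomous unpublished manuscript*

The invariant distribution of the competitive learning vector quantization (CLVQ) algorithm is studied when the gain $\varepsilon$ stays fixed and the number $n$ of prototypes goes to infinity. For scalar stimuli with a smooth positive density $f$, the prototypes settle with a density proportional to $f^{(2-\varepsilon)/(6-2\varepsilon)}$, instead of the optimal $f^{1/3}$. The exact rate of their large deviations is then computed near this limit: it is that of an i.i.d. sample of size $(6-2\varepsilon)n/\varepsilon$. The local statistics of the gaps and the asymptotic distortion are also obtained. Finally, in any dimension, an exact identity leaves only one possible magnification exponent.

*AMS 2020 subject classifications.* Primary 60J20; secondary 60F10, 60K35.

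*Key words and phrases.* Vector quantization, constant gain, magnification law, large deviations, local equilibrium.

## Introduction and main definitions

The CLVQ algorithm is the stochastic gradient descent of the distortion

$$E_n^\mu(x):=\tfrac12\int\min_{1\le i\le n}\|x_i-\omega\|^2\mu(d\omega).$$

With a constant gain it keeps moving, and its long-run output is an invariant probability measure. The usual way to understand this measure is to let the gain vanish. We ask instead: *what does the stationary codebook look like when the gain is kept fixed and the number of prototypes is large?*

Each move is smaller than a cell, so one might expect a locally blurred optimal quantizer. This is not what happens. On the line, the drift that a prototype receives from the slope of the stimulus density is of order $n^{-3}$, and so is the variance of its move. The noise therefore takes part in the macroscopic balance.

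*Mathematical definition of the algorithm.* Let $(\omega^t)_{t\ge1}$ be i.i.d. stimuli with distribution $\mu$, and let $\varepsilon\in(0,1)$. At time $t+1$, the prototype $X_i^t$ closest to $\omega^{t+1}$ is the *winner* and becomes

$$X_i^{t+1}=X_i^t+\varepsilon(\omega^{t+1}-X_i^t).$$

The others stay in place. Except in Section 3, $\mu$ has a positive density $f\in C^2([0,1])$. The order of the prototypes is then preserved, and the chain has an invariant probability measure $\nu_n$ on $\{0<x_1<\dots<x_n<1\}$ (see [6]). Only the invariance of $\nu_n$ will be used. Set

$$\alpha:=\frac{2-\varepsilon}{6-2\varepsilon},\qquad \chi:=\frac{\varepsilon}{6-2\varepsilon},\qquad \rho:=\frac{f^\alpha}{\int_0^1 f^\alpha}.\tag{1}$$

Our main result is that, for smooth test functions $\phi$ with $\phi'(0)=\phi'(1)=0$ and every small enough $a$,

$$\frac1n\log\int e^{a\sum_i\phi(x_i)}\nu_n(dx)\longrightarrow\frac1\chi\log\int_0^1e^{\chi a\phi}\rho .$$

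The same limit is obtained if the empirical measure of the prototypes is replaced by that of $n/\chi$ independent draws from $\rho$.

*Existing results.* Bouton and Pagès proved the ergodicity of the constant gain algorithm and studied its limit as $\varepsilon\to0$, on the line [6] and in higher dimension [7]. Burton and Faris [8] proved a strong form of stability for uniform stimuli. Vanishing gain limits are also treated in [12] and, recently, in [2]. In all these works $n$ is fixed. The endpoint $\varepsilon=1$ is the greedy $k$-server policy, whose steady state on a circle is studied in [1].

As $n\to\infty$, optimal quantizers have a point density proportional to $f^{d/(d+2)}$ (see [13]). In the neural network literature, such a relation is called a *magnification law*. Ritter and Schulten [19] and Ritter [18] derived these laws for Kohonen's algorithm, with exponent $1/3$ in the absence of neighbors. The exponent can be altered by changing the rule, for example through locally adapted gains [3], [21]. These derivations concern equilibria of the averaged dynamics, which do not depend on a common factor in the gain. We know of no published limit theorem for $\nu_n$ with $\varepsilon\in(0,1)$ fixed and $n\to\infty$.

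Several tools are borrowed. Local equilibrium and weak changes of probability are standard in hydrodynamic limits [14]. Identifying equilibria by coupling goes back to Liggett [17]. Producing a fluctuation along a time-reversed relaxation is the Onsager–Machlup principle (see [4]), and exponential test functions come from quasilinear equations [5]. For the formal value $\varepsilon=2$, our gap process is the stick model of [11], [20], which has explicit product equilibria. No such formula is available for $\varepsilon<1$. We replace it by a mean-square contraction and one exact relation between moments.

Section 1 deals with the gaps of an infinite homogeneous system. Section 2 contains the magnification law, the large deviation theorem and their proofs. Section 3 concerns vector stimuli, for which our result is only partial.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and $H(\cdot|\cdot)$ is the relative entropy.

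## 1. The homogeneous gap process

### 1.1. The main result

For locally uniform stimuli, a stimulus at distance $r$ from the middle of a gap of length $g$ shortens this gap by $\varepsilon(g/2-r)$. The adjacent gap grows by the same amount. This leads to the following definition.

**DEFINITION 1.** Let $N_j^\pm$, $j\in\mathbb Z$, be independent Poisson processes on $\mathbb R_+^2$ with intensity $dt\,dr$, relative to some filtration.

(a) A *gap process* is an adapted process $g(t)\in[0,\infty)^{\mathbb Z}$, with càdlàg coordinates, that changes only as follows: at each atom $(t,r)$ of $N_j^\pm$, the amount $\varepsilon(g_j(t-)/2-r)_+$ passes from site $j$ to site $j\pm1$.

(b) It is *in equilibrium* if the law of $(g,N)$ is invariant under shifts of $j$, the law of $g(t)$ does not depend on $t$, and $\mathbb Eg_0(t)^3<\infty$.

In equilibrium, the mean gap

$$\bar g:=\lim_{L\to\infty}\frac1{2L}\sum_{0<|j|\le L}g_j(t)$$

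exists a.s. and in $L^3$ by the ergodic theorem. It does not depend on $t$, because the expected amount crossing a given bond in finite time is finite. Also, if $g$ is a gap process and $b>0$, then so is $b\,g(bt)$.

**THEOREM 1.** *There exist gap processes in equilibrium with $\bar g=1$ a.s., and they all have the same one-time distribution $\pi$. If $\gamma$ has law $\pi$ and $\kappa:=\mathbb E\gamma_0^2$, then*

$$\mathbb E\gamma_0=1,\qquad \mathbb E\gamma_0^3=\frac{3\kappa}{3-\varepsilon},\qquad 1\le\kappa\le\frac3{3-\varepsilon}.\tag{2}$$

Existence will be obtained in Section 2.5. The other assertions are proved now.

### 1.2. Proof of uniqueness and of (2)

Take two such processes $g,g'$, driven by the same $N$ and conditionally independent given $N$. In this Yamada–Watanabe coupling (see [15]), $N$ is still Poisson for the joint filtration, and the joint law is shift invariant. Put

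$$\delta_j:=g_j-g_j',\qquad D_j:=g_j^2-g_j'^2,\qquad b_j(r):=(g_j/2-r)_+-(g_j'/2-r)_+ .$$

The function $b_j$ has the sign of $\delta_j$, and $|b_j|\le|\delta_j|/2$. Hence

$$\int_0^\infty b_j=\frac{D_j}8,\qquad \int_0^\infty b_j^2\le\frac{\delta_jD_j}{16}.$$

Only $N_0^+,N_1^-,N_l^+$ and $N_{l+1}^-$ affect $W_l:=\delta_1+\dots+\delta_l$. Third moments being finite, Dynkin's formula applies to $W_l^2$. With $c_j:=\mathbb E(\delta_jD_0)$, it gives

$$\begin{aligned}\frac d{dt}\mathbb EW_l^2&=\frac\varepsilon4\mathbb E\big[W_l(D_0-D_1-D_l+D_{l+1})\big]+4\varepsilon^2\mathbb E\int b_0^2\\&=\frac\varepsilon4(c_l+c_{-l}-2c_0)+4\varepsilon^2\mathbb E\int b_0^2 .\end{aligned}\tag{3}$$

This is at most $\frac\varepsilon4(c_l+c_{-l}-(2-\varepsilon)c_0)$, and $c_0\ge\mathbb E|\delta_0|^3$.

Each marginal law is constant in time and has mean gap 1. By Hölder's inequality, $L^{-1}\sum_{l=1}^L(c_l+c_{-l})$ therefore tends to 0 as $L\to\infty$, uniformly in $t$. Moreover, $\mathbb EW_l^2$ is bounded in $t$. Average (3) over $l\le L$ and over a time interval, let the interval grow, and then let $L\to\infty$. We get $\inf_t\mathbb E|\delta_0(t)|^3=0$. By shift invariance, the two marginal laws coincide.

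Identity (3) also holds with $g'=0$. Its left-hand side then vanishes and $\int b_0^2=g_0^3/24$, so

$$\mathbb E\big[\gamma_0^2(\gamma_l+\gamma_{-l})\big]=2(1-\varepsilon/3)\,\mathbb E\gamma_0^3 .$$

Averaging over $l$ yields $\kappa=(1-\varepsilon/3)\mathbb E\gamma_0^3$. The bounds on $\kappa$ follow from $(\mathbb E\gamma_0)^2\le\kappa$ and $\kappa^2\le\mathbb E\gamma_0\,\mathbb E\gamma_0^3$. □

## 2. Asymptotic behavior of $\nu_n$ when $n\to\infty$ ($d=1$)

### 2.1. The main results

Set $x_0:=0$, $x_{n+1}:=1$ and, for $0\le i\le n$,

$$I_i:=[x_i,x_{i+1}],\qquad \ell_i:=n(x_{i+1}-x_i).$$

For other indices put $\ell_i:=0$. Let $\mathcal W_2$ be the quadratic Wasserstein distance.

**THEOREM 2** (Magnification law).

(a) *There is $c>0$ such that, for every $\eta>0$,*

$$\limsup_n\frac1n\log\nu_n\Big(\mathcal W_2\Big(\frac1n\sum_{i=1}^n\delta_{x_i},\rho\Big)\ge\eta\Big)\le-c\eta^2 .$$

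(b) *If $x$ has law $\nu_n$ and $J$ is an independent uniform index, then*

$$\big(x_J,(\rho(x_J)\ell_{J+j})_{j\in\mathbb Z}\big)$$

*converges in distribution to $\rho\otimes\pi$.*

(c) *The stationary distortion satisfies*

$$\lim_n n^2\int E_n^\mu\,d\nu_n=\frac{\kappa}{8(3-\varepsilon)}\Big(\int_0^1f^\alpha\Big)^2\int_0^1f^{1-2\alpha}.$$

**THEOREM 3** (Effective sample size). *Let $\phi\in C^3([0,1])$ satisfy $\phi'(0)=\phi'(1)=0$. There is $a_0>0$ such that, for $|a|<a_0$,*

$$\lim_n\frac1n\log\int\exp\Big(a\sum_{i=1}^n\phi(x_i)\Big)\nu_n(dx)=\frac1\chi\log\int_0^1e^{\chi a\phi}\rho .\tag{4}$$

**COROLLARY 1.** *Assume moreover that $\phi$ is not constant, and let $\mathcal I(b):=\sup_u\{ub-\log\int e^{u\phi}\rho\}$ be its Cramér transform under $\rho$. For every $b>\int\phi\rho$ close enough to $\int\phi\rho$,*

$$\lim_n\frac1n\log\nu_n\Big(\frac1n\sum_{i=1}^n\phi(x_i)\ge b\Big)=-\frac{6-2\varepsilon}{\varepsilon}\,\mathcal I(b).$$

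This is the usual Gärtner–Ellis argument [10]. The limit $\Lambda(a)$ in (4) is smooth and strictly convex. Chebyshev's inequality gives the upper bound. Under the law tilted by $a$, the empirical mean concentrates at $\Lambda'(a)$, and letting $\Lambda'(a)\downarrow b$ gives the lower bound.

**REMARKS.** (a) The exponent $\alpha$ is strictly smaller than $1/3$. Every positive gain thus assigns too many prototypes to the regions of low density.

(b) The optimal distortion is equivalent to $(\int f^{1/3})^3/(24n^2)$ (see [13]). Relative to it, the algorithm loses the factor

$$\mathbb E\gamma_0^3\times\frac{(\int f^\alpha)^2\int f^{1-2\alpha}}{(\int f^{1/3})^3}.$$

The first term comes from local disorder and lies between $3/(3-\varepsilon)$ and its square. The second comes from the wrong allocation. By Hölder's inequality it exceeds 1 unless $f$ is constant.

(c) We do not know $\kappa$ explicitly. It cancels out of both $\alpha$ and $\chi$.

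The two theorems are proved together. We build a path of densities leading from $\rho$ to the desired fluctuation, and we tilt the stimuli so that the prototypes follow this path. Then we show that leaving it costs more entropy than it can gain. Theorem 2 is the case $a=0$.

From now on $\phi$ is fixed. Constants may depend on $\varepsilon$, $f$ and $\phi$, but not on the small parameter $a$.

### 2.2. The reference path

Set $k:=\varepsilon\kappa/8$ and $w:=\rho^2/f$. The value of $\alpha$ in (1) is chosen so that

$$(3-\varepsilon)\frac{w'}w+\frac{f'}f=0.\tag{5}$$

**LEMMA 1.** *There is $\lambda_1>0$ such that, for $a$ small enough, one can find probability densities $(\rho_t)_{t\le0}$ with $\rho_0\propto\rho e^{\chi a\phi}$ and the following properties. The function $V_t:=(\rho/\rho_t)^2$ is a classical solution of*

$$\partial_t\rho_t=k(V_t'/w)',\qquad V_t'(0)=V_t'(1)=0,\tag{6}$$

*and*

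$$\|V_t-1\|_{C^{2+1/2}}+\|\partial_tV_t\|_\infty\le C|a|e^{\lambda_1t}.\tag{7}$$

**PROOF.** For $v(\tau):=\rho_{-\tau}/\rho-1$, equation (6) is the forward parabolic equation

$$\partial_\tau v=\mathcal A(v):=\frac{2k}\rho\Big(\frac{v'}{w(1+v)^3}\Big)'$$

with Neumann conditions. Its linearization at 0 is $\mathcal Lv=2k\rho^{-1}(v'/w)'$. This operator is self-adjoint in $L^2(\rho)$ and has a spectral gap on $\{\int v\rho=0\}$. Take $\lambda_1$ smaller than the gap.

We work with functions of zero $\rho$-mean and with the following Banach spaces:

- $\mathcal E$, the Neumann functions $v$ with $e^{\lambda_1\tau}v\in C^{1+1/4,\,2+1/2}(\mathbb R_+\times[0,1])$;
- $\mathcal F$, the functions $u$ with $e^{\lambda_1\tau}u\in C^{1/4,\,1/2}(\mathbb R_+\times[0,1])$;
- $\mathcal E_0$, the Neumann functions in $C^{2+1/2}([0,1])$.

On bounded time intervals, the linear Neumann problem with such data has a unique solution, which obeys the Schauder estimates ([16], Chapter IV). The spectral gap bounds its $L^2$ norm by $Ce^{-\lambda_1\tau}$ times the norm of the data. The Schauder estimates on successive time intervals, with interpolation, turn this into a bound in $\mathcal E$. So $v\mapsto(\partial_\tau v-\mathcal Lv,v(0))$ is an isomorphism from $\mathcal E$ onto $\mathcal F\times\mathcal E_0$.

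This map is the derivative at 0 of the $C^1$ map $v\mapsto(\partial_\tau v-\mathcal A(v),v(0))$. The prescribed $v(0)$ has norm $O(a)$ in $\mathcal E_0$, so the inverse function theorem gives the result. □

We assume $a$ so small that $\rho/2\le\rho_t\le2\rho$, and we put

$$Q_t(y):=\int_0^y\rho_t,\qquad \varphi_t:=\frac1\chi\log\frac{\rho_t}\rho,\qquad\text{so that }V_t=e^{-2\chi\varphi_t}.$$

Since $\varphi_0=a\phi-\chi^{-1}\log\int e^{\chi a\phi}\rho$, assertion (4) amounts to

$$\log Z_n=o(n),\qquad Z_n:=\int e^{\sum_i\varphi_0(x_i)}\nu_n(dx).\tag{8}$$

When $a=0$ we simply take $\rho_t=\rho$, and $k$ is not needed to define the path.

### 2.3. The contribution of one gap

For $G\in C^1([0,1]^2)$, let

$$\Delta_G(x,\omega):=\int_{x_i}^{x_i+\varepsilon(\omega-x_i)}G(i/n,y)\,w(y)\,dy,$$

where $i$ is the winner. The arguments of $G$ are denoted $(s,y)$.

**LEMMA 2.** (a) *For $1\le i\le n-1$,*

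$$n^3\int_{I_i}\Delta_G\,d\mu=-\frac\varepsilon8\rho^2\Big(\partial_sG\,\ell_i^2+\Big(1-\frac\varepsilon3\Big)\partial_yG\,\ell_i^3\Big)+o(1),\tag{9}$$

$$n^3\int_{I_i}\Delta_G\Delta_{\tilde G}\,d\mu=\frac{\varepsilon^2}{12}\rho^2w\,G\tilde G\,\ell_i^3+o(1).\tag{10}$$

*The functions are evaluated at $(i/n,x_i)$. The errors are uniform when $\ell_i$ stays bounded and $G,\tilde G$ stay in a compact subset of $C^1$.*

(b) *For $0\le i\le n$, one has $|\Delta_G|\le C\|G\|_\infty\ell_i/n$ on $I_i$. If $G(0,0)=G(1,1)=0$, the left-hand side of (9) is at most $C\|G\|_{C^1}(\ell_i^2+\ell_i^3)$ in absolute value.*

**PROOF.** Put $b:=wG$ and $q:=x_{i+1}-x_i$. Pairing the two halves of an interior gap gives

$$\begin{aligned}\int_{I_i}\Delta_G\,d\mu=\int_0^{q/2}\!dv\int_0^{\varepsilon v}\!dr\,\Big[&b\big(\tfrac in,x_i+r\big)f(x_i+v)\\&-b\big(\tfrac{i+1}n,x_{i+1}-r\big)f(x_{i+1}-v)\Big].\end{aligned}\tag{11}$$

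The bracket equals

$$-\tfrac1nf\,\partial_sb-(q-2r)f\,\partial_yb-(q-2v)f'b+o(q+1/n).$$

The integrals of $1$, $q-2r$ and $q-2v$ over the domain are respectively $\varepsilon q^2/8$, $\varepsilon(3-\varepsilon)q^3/24$ and $\varepsilon q^3/24$. By (5), the terms in which $G$ is not differentiated cancel. Since $wf=\rho^2$, this proves (9). Formula (10) follows from $2\int_0^{q/2}(\varepsilon v)^2dv=\varepsilon^2q^3/12$.

The first bound in (b) is clear. The second follows from (11) for interior gaps. On the two end gaps, it follows from $|G|\le C\|G\|_{C^1}(q+1/n)$. □

Expansion (9) says nothing about very long gaps. The next test function gives them a favorable sign. Let $\vartheta(z):=\sinh(Kz)$ and

$$B_t(s,y):=\int_{Q_t^{-1}(s)}^y\vartheta(Q_t(z)-s)\,w(z)\,dz .$$

For fixed $K$,

$$c\,(Q_t(y)-s)^2\le B_t(s,y)\le C\,(Q_t(y)-s)^2.\tag{12}$$

Let $\beta_t(x,\omega)$ be the jump of $\sum_iB_t(i/n,x_i)$ caused by $\omega$. It equals $\Delta_G$ for $G=\vartheta(Q_t(y)-s)$.

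**LEMMA 3.** *If $K$ is large enough, then for all $x$, $t\le0$ and $0\le i\le n$,*

$$n^3\int_{I_i}\beta_t\,d\mu\le C\ell_i^2-c\ell_i^3 .$$

**PROOF.** In (11), replacing $(i+1)/n$ by $i/n$ costs at most $Cq^2/n$. The bracket becomes $p_1\vartheta(z_1)-p_2\vartheta(z_2)$, where $p_1,p_2\ge c$, $|z_1|,|z_2|\le1$ and

$$|\log(p_1/p_2)|\le C_0q,\qquad z_2-z_1\ge\tfrac12(1-\varepsilon)(\min\rho)\,q .$$

Here $C_0$ does not depend on $K$. For $K$ large enough, it follows that

$$p_2e^{Kz_2}\ge e^qp_1e^{Kz_1},\qquad p_1e^{-Kz_1}\ge e^qp_2e^{-Kz_2}.$$

So the bracket is at most $-cq$.

On $I_0$, the winner moves to the left through points $y\ge(1-\varepsilon)q$, where $G\ge cq-C/n$. On $I_n$, it moves to the right through points where $G\le-cq$. Both cases give the stated bound. □

Such a $K$ is now fixed.

### 2.4. Changes of probability and a moment bound

Let the stimuli arrive at the times of a Poisson process of rate $n^3$. This does not change the invariant measure. Let $\mathbb P$ be the stationary law of the resulting process $(X(t))_{t\le0}$, together with its stimuli.

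If $|u_t(x,\omega)|\le Ce^{ct}$, set

$$\mathcal M(u):=\sum_{\text{stimuli }(t,\omega)}u_t(X(t-),\omega)-n^3\int_{-\infty}^0\!dt\int\big(e^{u_t(X(t),\omega)}-1\big)\mu(d\omega).$$

Then $e^{\mathcal M(u)}$ has $\mathbb P$-expectation 1.

Let $\xi_t$ be the jump of $\sum_i\varphi_t(x_i)$. It equals $\Delta_G$ for $G=\varphi_t'/w$, which vanishes at both ends by (6). Define $\tilde{\mathbb P}:=e^{\mathcal M(\xi)}\mathbb P$ and

$$\begin{aligned}\mathcal R&:=\sum_{i=1}^n\varphi_0(X_i(0))-\mathcal M(\xi)\\&=\int_{-\infty}^0\Big(\sum_{i=1}^n\partial_t\varphi_t(X_i(t))+n^3\int(e^{\xi_t}-1)\,d\mu\Big)dt .\end{aligned}\tag{13}$$

Consider probabilities $\mathbb Q_n$ such that

$$h_n:=\frac{H(\mathbb Q_n|\tilde{\mathbb P})}{n+1}<\infty .$$

Two small constants $\theta>0$ and $\lambda\in(0,\lambda_1\wedge1]$ will be fixed in Section 2.6, independently of $a$. Let $-T$ be exponential with rate $\lambda$, and let $J$ be uniform on $\{0,\dots,n\}$. They are independent of each other and of the process.

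From now on, $\mathbb E$ refers to $\mathbb Q_n$, $T$ and $J$. Quantities written without time and index are evaluated at time $T$, index $J$ and point $(s,y)=(J/n,X_J(T))$. The two main ones are

$$A:=n^3\int_{I_J}(e^{\xi}\beta+2\theta\beta^2)\,d\mu,\qquad U:=\mathbf 1_{\{J\ge1\}}\partial_t\varphi+n^3\int_{I_J}(e^\xi-1)\,d\mu .$$

By (7) and Lemmas 2 and 3, for $a$ and $\theta$ small,

$$A\le C\ell^2-c\ell^3,\qquad e^{-\lambda T}|U|\le C|a|(1+\ell^3),\tag{14}$$

with constants independent of $\theta$ and $\lambda$. By (13),

$$\frac\lambda{n+1}\mathbb E\mathcal R=\mathbb E\big[e^{-\lambda T}U\big].\tag{15}$$

**LEMMA 4.** *One has*

$$0\le\frac\lambda{n+1}\mathbb E\sum_{i=1}^nB_0(i/n,X_i(0))\le\frac{\lambda h_n}\theta+\mathbb E[\lambda B+\partial_tB+A].\tag{16}$$

*Consequently, with constants depending on $\theta$ and $\lambda$,*

$$\mathbb E\ell^3\le C(1+h_n),\qquad|\mathbb E\mathcal R|\le C|a|(n+1)(1+h_n).\tag{17}$$

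**PROOF.** Following $e^{\lambda t}\sum_iB_t(i/n,X_i(t))$ from time $-\infty$ gives

$$\sum_iB_0=\int_{-\infty}^0e^{\lambda t}\sum_i(\lambda B_t+\partial_tB_t)\,dt+\sum_{\text{stimuli}}e^{\lambda t}\beta_t .$$

The index $i=0$ may be included, since $B_t(0,0)=0$.

Put $u_t:=\theta e^{\lambda t}\beta_t$. The variable $\exp(\mathcal M(\xi+u)-\mathcal M(\xi))$ has $\tilde{\mathbb P}$-expectation 1. The entropy inequality therefore yields

$$\mathbb E\sum_{\text{stimuli}}u_t\le(n+1)h_n+n^3\,\mathbb E\int_{-\infty}^0\!dt\int e^{\xi_t}(e^{u_t}-1)\,d\mu .$$

For $a$ and $\theta$ small, $e^\xi(e^u-1)\le e^\xi u+2u^2$. This proves (16). Since $B$ and $\partial_tB$ are bounded, (17) follows from (14), (15) and (16). □

### 2.5. Local equilibrium

**PROPOSITION 1.** *Assume that $(h_n)$ is bounded. Every subsequence has a further subsequence along which*

$$\big(T,\;J/n,\;X_J(T),\;(\ell_{J+j})_{j\in\mathbb Z}\big)\Longrightarrow\Big(t,\;s,\;y,\;\frac{m\gamma}{\rho_t(y)}\Big).$$

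*Here $m\ge0$ is a random variable with $\mathbb Em^3<\infty$, and $\gamma$ has law $\pi$ and is independent of $(t,s,y,m)$.*

**PROOF.** Start a copy $\hat X$ of the algorithm from $\hat X(0)=X(T)$, with fresh $\mu$-distributed stimuli arriving at rate $n$.

*Step 1: approximate stationarity.* Let $H_t$ be the entropy of $\mathbb Q_n$ relative to $\mathbb P$ on the past up to time $t$. It is nondecreasing in $t$. By (13) and (17),

$$H_0=(n+1)h_n+\mathbb E\mathcal M(\xi)=O(n).$$

Fix $u\ge0$. Compare the $\mathbb Q_n$-law of $X(t+u/n^2)$ with the law obtained by following $\mathbb Q_n$ up to time $t$ and the untilted dynamics afterwards. By the chain rule and Pinsker's inequality, their squared total variation distance is at most $H_{t+u/n^2}-H_t$. The integral of this quantity over $t\le-u/n^2$ is at most $uH_0/n^2$, which tends to 0.

The laws of $T$ and $T+u/n^2$ are also close in total variation. Hence

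$$\big\|\operatorname{Law}(T+u/n^2,\hat X(u))-\operatorname{Law}(T,\hat X(0))\big\|_{TV}\longrightarrow0,\tag{18}$$

locally uniformly in $u$.

*Step 2: passage to a gap process.* Let $g_j(u):=n\mu(I_{J+j})$, computed for the configuration $\hat X(u)$. Indices that reach the ends may be ignored, since this has probability $O(1/n)$ for fixed $j$.

Generate the stimuli from Poisson processes $N_j^\pm$ as follows. An atom $(u,r)$ of $N_j^\pm$ places a stimulus to the right or to the left of the middle of $I_{J+j}$, at $\mu$-distance $r/n$, provided that this point lies in $I_{J+j}$. Since $f$ is positive and $C^1$, the amount transferred from $g_j$ to $g_{j\pm1}$ is

$$\varepsilon(g_j/2-r)_++O(g_j^2/n),\tag{19}$$

and it is zero when $r>g_j$.

The coordinate $g_j$ decreases only when a stimulus falls in its gap. This happens at rate $g_j$, and the gap then keeps at least a fixed fraction $c_0$ of its mass. Counting downcrossings of a level $L$, and using (17) and (18), we get

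$$\begin{aligned}\operatorname{Prob}\Big(\sup_{u\le u_0}g_j(u)>L\Big)&\le\operatorname{Prob}(g_j(u_0)>L)+\int_0^{u_0}\mathbb E\big[g_j(u)\mathbf 1_{\{L<g_j(u)\le L/c_0\}}\big]du\\&\le C(1+u_0)L^{-2}+o(1).\end{aligned}$$

Thus, with high probability, any finitely many coordinates are bounded on $[0,u_0]$ and jump only at the finitely many atoms with $r\le L$. The family $(T,J/n,\hat X_J(0),g,N)$ is therefore tight.

Let $(t,s,y,g,N)$ be a limit. The future increments of $N$ remain independent of the past and of $(t,s,y)$. By (19), $g$ is a gap process.

The laws of $J$ and $J+1$ differ by $O(1/n)$, and neighboring prototypes have the same limit position. So the joint law is invariant under shifts of $(g,N)$ with $(t,s,y)$ left fixed. Also $\hat X_J(u)-\hat X_J(0)\to0$ in probability, so by (18) the law of $(t,s,y,g(u))$ does not depend on $u$. Fatou's lemma gives $\mathbb Eg_0^3<\infty$.

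*Step 3: identification.* The variables $(t,s,y,\bar g)$ are known at time 0 and are unaffected by shifts in space and in time. Conditionally on them, $g$ is still a gap process in equilibrium. When $\bar g>0$, it can be rescaled to have mean gap 1.

By uniform integrability, $\mathbb E\bar g=\lim n/(n+1)=1$, so $\bar g>0$ with positive probability. In the case $a=0$ and $\mathbb Q_n=\mathbb P$, nothing so far has used $\pi$ or $\kappa$. This proves the existence statement of Theorem 1.

In the general case, that theorem gives $g(0)=\bar g\gamma$, where $\gamma$ has law $\pi$ and is independent of $(t,s,y,\bar g)$. On $\{\bar g=0\}$ one has $g(0)=0$, and $\gamma$ is drawn independently. Since $\ell_{J+j}-g_j(0)/f(X_J(T))\to0$ in probability, it remains to set $m:=\bar g\,\rho_t(y)/f(y)$. □

The variable $m$ is the ratio of the actual local spacing to the one prescribed by $\rho_t$. We do not need it to vary slowly in space. The only information used about it is the next identity.

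**LEMMA 5.** *Let $\Psi(t,s,y)$, $\partial_s\Psi$ and $\partial_y\Psi$ be bounded and continuous, with $\Psi(t,0,0)=\Psi(t,1,1)$. Then every limit in Proposition 1 satisfies*

$$\mathbb E\Big[\partial_s\Psi+\frac m{\rho_t(y)}\,\partial_y\Psi\Big]=0 .$$

**PROOF.** The increments of $\Psi(T,\cdot,\cdot)$ along the points $((i/n)\wedge1,X_i(T))$, $0\le i\le n+1$, add up to zero. The $J$th increment therefore has mean zero. Multiplied by $n$, it converges in distribution to the variable in brackets. It is then bounded by $C(1+\ell)$, which is uniformly integrable by (17). □

### 2.6. The cost of leaving the reference path

Take a subsequence as in Proposition 1, along which also $h_n\to h$ and $\mathbb E\ell^3$ converges. Define

$$\zeta:=Q_t(y)-s,\qquad\sigma:=\lim_n\mathbb E\ell^3-\mathbb E\Big(\frac{m\gamma_0}{\rho_t(y)}\Big)^3\ge0,$$

$$\mathcal D:=\mathbb E\big[(m-1)^2(m+1)\big]+\sigma .$$

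The defect $\sigma$ accounts for rare long gaps.

**PROPOSITION 2.** *One can fix $\theta$ and $\lambda$ so that, for all small enough $a$ and along every such subsequence,*

$$\mathcal D+\limsup_n\frac1n\,\mathbb E\sum_{i=1}^n\big(Q_0(X_i(0))-i/n\big)^2\le Ch,\tag{20}$$

$$\limsup_n\frac{|\mathbb E\mathcal R|}{n+1}\le C|a|h.\tag{21}$$

**PROOF.** *Step 1: three elementary bounds.* Lemma 5 with $\Psi=s(Q_t(y)-s)^2$ gives $\mathbb E[\zeta^2+2s\zeta(m-1)]=0$. Hence $\mathbb E\zeta^2\le4\mathbb E(m-1)^2$. Since $|\zeta|\le1$, separating the cases $m\le2$ and $m>2$ yields

$$\mathbb E\zeta^2+\mathbb E[\zeta^2m^3]+\mathbb E\big|\zeta(1+m-2m^3)\big|\le C\mathcal D.\tag{22}$$

*Step 2: the limit of (16).* By Lemma 2(a), $A$ converges in distribution, jointly with $\ell$, to some $A_\infty$. The variables $\ell^2$ are uniformly integrable. Fatou's lemma, applied to the nonnegative variable $C\ell^2-c\ell^3-A$ from (14), gives

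$$\limsup_n\mathbb EA\le\mathbb EA_\infty-c\sigma .$$

To compute $\mathbb EA_\infty$, we rewrite (2) as

$$\frac\varepsilon8\mathbb E\gamma_0^2=\frac\varepsilon8\Big(1-\frac\varepsilon3\Big)\mathbb E\gamma_0^3=k,\qquad\frac{\varepsilon^2}{12}\mathbb E\gamma_0^3=4\chi k.\tag{23}$$

Apply (9) to $\beta$, and (10) to $\xi\beta$ and $\beta^2$. Terms of higher order vanish in the limit. Since $\rho^2=V\rho_t^2$ and $V'=-2\chi\varphi'V$, we find

$$\mathbb EA_\infty\le k\,\mathbb E\Big[V\vartheta'(\zeta)(m^2-m^3)-2\vartheta(\zeta)\frac{V'}{\rho_t}m^3\Big]+C\theta\,\mathbb E[\zeta^2m^3].$$

Next, (6) gives $w\,\partial_tQ_t=kV_t'$. By (7), the Lipschitz constant of $V_t'/\rho_t$ is $O(a)$. As $\vartheta(0)=0$,

$$\partial_tB=k\int_{Q_t^{-1}(s)}^y\vartheta'(Q_t(z)-s)V_t'(z)\,dz=k\,\vartheta(\zeta)\frac{V'}{\rho_t}+O(|a|\zeta^2).$$

Finally, Lemma 5 with $\Psi=V_t(y)\,\vartheta(Q_t(y)-s)$ gives

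$$0=k\,\mathbb E\Big[V\vartheta'(\zeta)(m-1)+\vartheta(\zeta)\frac{V'}{\rho_t}\,m\Big].$$

When the last three displays are added, their main terms sum to

$$k\,\mathbb E\Big[-V\vartheta'(\zeta)(m-1)^2(m+1)+\vartheta(\zeta)\frac{V'}{\rho_t}(1+m-2m^3)\Big].$$

Now $V\vartheta'\ge c$ and $|V'|\le C|a|$. By (12) and (22), inequality (16) becomes

$$c\mathcal D+\limsup_n\frac\lambda{n+1}\mathbb E\sum_iB_0(i/n,X_i(0))\le\frac{\lambda h}\theta+C(\lambda+\theta+|a|)\mathcal D .$$

Here $c$ and $C$ do not depend on $\lambda$, $\theta$ or $a$, and $\mathcal D$ is finite. Fix $\lambda$ and $\theta$ small. For $a$ small, the last term is absorbed, and (20) follows from (12).

*Step 3: the limit of (15).* By Lemma 2(a), $U$ converges in distribution to

$$U_\infty=\partial_t\varphi+\rho^2\Big(\frac{m\gamma_0}{\rho_t}\Big)^3\Big[-\frac\varepsilon8\Big(1-\frac\varepsilon3\Big)\Big(\frac{\varphi'}w\Big)'+\frac{\varepsilon^2}{24}\frac{\varphi'^2}w\Big].$$

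By (23) and (6), averaging the second term over $\gamma$ gives

$$\frac{km^3V}{\rho_t}\Big[-\Big(\frac{\varphi'}w\Big)'+2\chi\frac{\varphi'^2}w\Big]=\frac{km^3}{2\chi\rho_t}\Big(\frac{V'}w\Big)'=\frac{m^3}2\,\partial_t\varphi .$$

Lemma 5 with $\Psi=e^{-\lambda t}V_t'/w$ shows that $\mathbb E[e^{-\lambda t}m\,\partial_t\varphi]=0$. Subtracting $3/2$ times this identity, and using $m^3-3m+2=(m-1)^2(m+2)$, we obtain

$$\mathbb E\big[e^{-\lambda t}U_\infty\big]=\tfrac12\,\mathbb E\big[e^{-\lambda t}\,\partial_t\varphi\,(m-1)^2(m+2)\big].$$

By (7), this is at most $C|a|\mathcal D$ in absolute value. Fatou's lemma, applied to both sides of the second bound in (14), gives

$$\limsup_n\big|\mathbb E[e^{-\lambda T}U]-\mathbb E[e^{-\lambda t}U_\infty]\big|\le C|a|\sigma .$$

So (21) follows from (15) and (20). □

### 2.7. End of the proofs

**PROOF OF THEOREM 2.** Take $\phi=0$ and $a=0$, so that $\tilde{\mathbb P}=\mathbb P$ and $\rho_t=\rho$.

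(a) Let $F_n$ be the event under consideration. It suffices to consider a subsequence along which $-(n+1)^{-1}\log\nu_n(F_n)$ has a finite limit $h$. For $\mathbb Q_n:=\mathbb P(\,\cdot\mid X(0)\in F_n)$, we then have $h_n\to h$. Since $\rho$ is bounded below,

$$\mathcal W_2\Big(\frac1n\sum_i\delta_{x_i},\rho\Big)^2\le\frac Cn\sum_i\big(Q_0(x_i)-i/n\big)^2+\frac C{n^2}.$$

So (20) gives $\eta^2\le Ch$.

(b) Take $\mathbb Q_n=\mathbb P$. Then $h=0$, so (20) and (22) give $m=1$, $\zeta=0$ and $\sigma=0$ for every limit. As $s$ is uniform, $y=Q_0^{-1}(s)$ has density $\rho$. Proposition 1 yields the claim.

(c) Since $\sigma=0$, the variables $\ell^3$ are uniformly integrable. The contribution of $I_i$ to $n^3E_n^\mu$ is at most $C\ell_i^3$. For an interior gap with $\ell_i$ bounded, it equals $f(x_i)\ell_i^3/24+o(1)$. Hence

$$n^2\int E_n^\mu\,d\nu_n\longrightarrow\frac{\mathbb E\gamma_0^3}{24}\int_0^1\frac f{\rho^2}.$$

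We conclude by (1) and (2). □

**PROOF OF THEOREM 3.** We prove (8). By (13), $Z_n$ is the $\tilde{\mathbb P}$-expectation of $e^{\mathcal R}$.

*Lower bound.* Take $\mathbb Q_n=\tilde{\mathbb P}$, so that $h_n=0$. Jensen's inequality and (21) give $\log Z_n\ge\mathbb E\mathcal R=o(n)$.

*Upper bound.* Take $\mathbb Q_n:=Z_n^{-1}e^{\mathcal R}\,\tilde{\mathbb P}$. For each $n$ the variable $\mathcal R$ is bounded, and

$$\log Z_n=\mathbb E\mathcal R-(n+1)h_n .$$

Since $|\log Z_n|\le Cn$, estimate (17) gives $h_n\le C+C|a|h_n$. So $(h_n)$ is bounded when $a$ is small. Along any subsequence as in Proposition 2, (21) yields

$$\limsup_n\frac{\log Z_n}{n+1}\le(C|a|-1)h\le0 .$$

Every subsequence contains such a subsequence, so the proof is complete. □

## 3. About the multidimensional setting ($d\ge1$)

The proofs above rely on the order of the prototypes, which is lost when $d\ge2$. One exact identity survives. It concerns the mean squared error made on a given stimulus,

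$$e_n(\omega):=\int\min_i\|x_i-\omega\|^2\,\nu_n(dx).$$

**PROPOSITION 3.** *Let $\mu$ have a compactly supported density $f\in C^1(\mathbb R^d)$, and let $\nu_n$ be a compactly supported invariant probability measure of the algorithm with $n$ prototypes.*

(a) *For every $n$,*

$$\int e_n(\omega)\big[(d+2-\varepsilon)f(\omega)+\omega\cdot\nabla f(\omega)\big]d\omega=0 .$$

(b) *Suppose that, for some $c_n>0$ and $p\in[0,1)$, the functions $c_ne_n$ converge to $f^{-p}$ in $L^1((f+\|\nabla f\|)\,d\omega)$. Then*

$$p=\frac{2-\varepsilon}{d+2-\varepsilon}.$$

When the support of $f$ is convex, such a $\nu_n$ exists by [6] for $d=1$ and by [7], Theorem 3, for $d\ge2$.

**PROOF.** (a) Fix $x$, and let $r(\omega)$ be the difference between $\omega$ and the winner. One step changes $\sum_i\|x_i\|^2$ by

$$\|\omega-(1-\varepsilon)r\|^2-\|\omega-r\|^2=\varepsilon\big(2\,\omega\cdot r-(2-\varepsilon)\|r\|^2\big).$$

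By invariance, this has mean zero under $\nu_n\otimes\mu$. The function $\|r\|^2$ is locally Lipschitz in $\omega$, with gradient $2r$ almost everywhere. An integration by parts gives the identity.

(b) Pass to the limit in (a) and use

$$\int f^{-p}\,\omega\cdot\nabla f=-\frac d{1-p}\int f^{1-p}.$$

This gives $d+2-\varepsilon=d/(1-p)$. □

**REMARK.** For cells of a fixed typical shape, the squared error scales like the point density to the power $-2/d$. Proposition 3 thus suggests the magnification exponent

$$\alpha(d,\varepsilon)=\frac{d\,(2-\varepsilon)}{2\,(d+2-\varepsilon)}.$$

It tends to the optimal value $d/(d+2)$ as $\varepsilon\to0$, and Theorem 2 establishes it for $d=1$. For $d\ge2$ it is a conjecture: we have not proved the convergence assumed in (b).

## Conclusion

For scalar stimuli, the gain of the CLVQ algorithm determines both the density that the prototypes learn and the size of the i.i.d. sample whose deviations they reproduce. Both are explicit, although the local equilibrium $\pi$ is not.

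Three questions remain open. Theorem 3 covers only a neighborhood of the limit, and one would like a full large deviation principle with rate $\chi^{-1}H(\cdot|\rho)$. The theorem also suggests, but does not imply, a central limit theorem whose limit is a Brownian bridge multiplied by $\sqrt\chi$. Finally, the multidimensional law calls for a substitute for Theorem 1, showing in particular that the quantization error is isotropic in local equilibrium.
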